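# The Many-Server Pareto Frontier of the Half-batch Multiserver-job Model with Thin-Tailed Prediction Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the half-batch multiserver-job model of Wang and Grosof, large jobs arrive as a Poisson process and need all $n$ servers, while single-server small jobs are always available. The model has been analyzed for identically distributed exponential small jobs. We allow heterogeneous small jobs, each with a known prediction that is multiplied by unknown noise. We also allow small jobs to be cancelled at rate $o(n)$.

We determine the achievable region to first order as $n\to\infty$ at fixed small-job utilization, assuming unbounded noise with a rapidly varying tail and finite second moments for predictions and large-job sizes. On an explicit time scale, a response-time tail for large jobs is achievable exactly when it lies above a convex majorant of the workload's profile. The optimal mean response time is the least area under such a majorant, and the optimal probability of missing a deadline has a closed form. Both are attained by backfilled convoys of random length.

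With a single small-job distribution and no cancellation, ordinary convoys are asymptotically optimal for mean response time, including for all Weibull and lognormal sizes. In that setting we also prove that, among unbounded distributions, the tail condition is necessary for the characterization.

## 1. Introduction

Before a job can run on a whole supercomputer, every other job must leave it. Clearing the machine often wastes capacity, and clearing it rarely delays the largest jobs. Production schedulers ease this conflict by *backfilling*: they use runtime predictions to keep starting short jobs as the clearing time approaches [8–11].

Wang and Grosof [1] isolated the conflict in the half-batch multiserver-job (MSJ) model. They analyzed *convoy* policies, which keep every server busy with small jobs until $k$ large jobs are waiting and then clear the machine. Their small jobs are exponential, identically distributed and never cancelled, so there is nothing to backfill with. Their simulations also show that other policies can beat convoys when sizes are not exponential. We therefore ask:

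> *Given a heterogeneous workload and imperfect runtime predictions, what large-job latency can be achieved at each utilization, and by which policies?*

We answer this question in the many-server limit for *thin-tailed* prediction noise. This class includes the exponential, gamma, Weibull and lognormal distributions. The predictions themselves may have any distribution with finite second moment, including a power law.

The answer is geometric. The noise, the number of servers and the cancellation budget determine a time scale $z_n$. On this scale each small job has a *horizon*, the time before a clearing at which jobs like it must stop being admitted. Let $f(t)$ be the fraction of capacity required by jobs with horizon at least $t$. We prove that the limiting tail $\mathbb P(T>tz_n)$ of large-job response time always lies above a convex nonincreasing function $g$ with $f\le g\le1$, and that every such $g$ is achievable.

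The lower bound covers policies that use job ages, anticipate arrivals or abandon a clearing. The matching policies are simple. In each cycle they draw a convoy length and run small jobs in decreasing order of horizon.

Under these assumptions, the characterization has four consequences.

- With one small-job distribution and no cancellation, convoys are asymptotically optimal for mean response time, and the rescaled frontier is the same for every distribution.
- With heterogeneous jobs, several convoy lengths can be essential. Using too few can enlarge the limiting mean by an arbitrary factor.
- Predictions can reduce the optimal mean response time from a power of $n$ to $\Theta(\log n)$.
- With one noise distribution, a cancellation budget changes the scale $z_n$ and leaves the shape of the frontier unchanged.

### 1.1. Outline

Section 2 discusses earlier work, and Section 3 defines the model and the policies. Section 4 states the main results and sketches their proofs. Section 5 evaluates the frontier in several cases. Section 6 contains the main proofs, with supporting calculations in the appendices.

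## 2. Prior Work

### 2.1. The half-batch model

The model, the convoy policies and the Pareto question are due to Wang and Grosof [1]. They identify the longest small job as the source of the clearing cost, and they suggest cancellation as a third performance dimension. In their simulations with $n=10$, convoys outperform the tested alternatives for Weibull shapes $1.5$ and $0.5$, but not for shape $0.25$. Corollary 5.2 shows that, for every fixed shape and utilization, the relative advantage of other policies vanishes as $n$ grows.

We do not use Theorem 4.1 of [1]. Its assertion that every $(k,n)$-convoy is Pareto optimal needs an amendment for small $k$. Take $n=2$, $\lambda=1/2$ and mean small-job size $20$. By Proposition 6.1 of [1], the $(1,2)$- and $(2,2)$-convoys have utilizations $11/16$ and $12/17$. Their mean response times exceed the $M/G/1$ value by $23.75$ and $412/17$. Mixing the $(2,2)$-convoy with the policy that runs no small jobs gives utilization $11/16$ with excess $11\cdot412/192<23.61$.

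### 2.2. Open models

Harchol-Balter [2] describes the MSJ model and its open problems. With preemption, heavy-traffic optimal policies are known [3]. Without preemption, Randomized Timers [4] is throughput optimal, as is Quickswap [5] when jobs need one server or all servers. Many-server regimes are studied in [6, 7]. These works do not determine the best latency of whole-machine jobs at a given utilization.

### 2.3. Backfilling and predictions

Backfilling was popularized by the EASY scheduler [8] and has been studied extensively on traces [9, 10]. Nissimov and Feitelson [11] proposed admitting a job according to its probability of finishing in time. Our admission rule is a version of that idea. We identify the quantile to use, the convoy lengths to pair it with, and a matching lower bound. For predictions in single-server queues, see [12].

### 2.4. Vacation queues and other tools

Large jobs see an $M/G/1$ queue with vacations, and we use the Fuhrmann–Cooper decomposition [13]. The link between rapid variation and concentration of maxima goes back to Gnedenko [14]. Minimizing an integral over convex majorants also arises in Bayesian persuasion, in the work of Dworczak and Martini [15].

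## 3. Model

### 3.1. Half-batch model with predictions

There are $n\ge2$ servers. Large jobs arrive as a Poisson process of rate $\lambda\in(0,1)$, need all servers, and are served nonpreemptively in order of arrival. Their sizes are i.i.d. copies of $S$, with $\mathbb E[S]=1$ and $\mathbb E[S^2]<\infty$.

A small job needs one server. It has a visible *label* $(Y,R)$, consisting of a prediction $Y>0$ and a noise type $R\in\{1,\dots,m\}$. Its size is $YZ_R$, where the noise $Z_r$ is positive and unbounded with mean $1$. The noise is drawn afresh when the job starts. Jobs with every label are always available.

The *workload* is a probability distribution $P$ on labels, with $\mathbb E[Y^2]<\infty$ and positive probability for each noise type. Taking $m=1$ gives predictions with multiplicative error. Taking one label per noise type gives finitely many job classes with unrelated size distributions. A single label with exponential noise gives the model of [1].

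### 3.2. Control policies

A policy may use labels, the observed history and independent randomness. It does not see the sizes of unfinished jobs. It may cancel running small jobs at a long-run rate of at most $c_n$, where $c_n=o(n)$. The case $c_n=0$ is the nonpreemptive model.

As in [1], policies are regenerative. Time splits into i.i.d. cycles of positive finite mean length, each beginning with an empty system and containing finitely many job starts. We write $T$ for the response time of a typical large job.

Call the time with no large job in service *vacation time*. Its long-run fraction is $1-\lambda$. Fix a utilization $u\in(0,1)$. A policy is *feasible* if, for every measurable set $B$ of labels, it completes jobs with labels in $B$ at rate at least

$$n\,u\,P(B)/\mathbb E[Y]\quad\text{per unit of vacation time.}\tag{1}$$

Thus it must serve the whole workload, including the long jobs. The share of vacation capacity required by $B$ is

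$$x(B)=u\,\mathbb E[Y;B]/\mathbb E[Y].$$

All parameters other than $n$ and $c_n$ remain fixed as $n\to\infty$.

### 3.3. Clearing scale and workload profile

Let $G_r(t)=\mathbb E[(Z_r-t)^+]$. We call $Z_r$ *thin-tailed* if

$$\lim_{t\to\infty}G_r(\theta t)/G_r(t)=0\quad\text{for every }\theta>1.$$

By integration, this holds whenever $\mathbb P(Z_r>\theta t)/\mathbb P(Z_r>t)\to0$ for every $\theta>1$. It therefore covers all Weibull, gamma and lognormal distributions, and all unbounded distributions with increasing hazard rate.

Let $z_{r,n}$ be the unique positive solution of

$$nG_r(z)=1+c_nz,$$

and define the *clearing scale* $z_n=\max_r z_{r,n}$. We assume that each ratio $z_{r,n}/z_n$ has a limit $\kappa_r$. This is automatic when $m=1$, and always holds along a subsequence. For exponential noise, $z_n=\ln n$ if $c_n=0$, and $z_n\sim(1-a)\ln n$ if $c_n=n^a$ with $0<a<1$.

The *horizon* of a label is $H=\kappa_RY$. The *workload profile* is

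$$f(t)=x\{H\ge t\},\qquad t>0.$$

Let $\mathcal G$ be the set of convex nonincreasing functions $g:[0,\infty)\to[0,1]$ with $g\ge f$ on $(0,\infty)$.

### 3.4. Backfilled convoys

A *plan* is a list of stages $j=1,\dots,J$. Stage $j$ has a label set $A_j$ with $P(A_j)>0$, an integer threshold $k_j$ and an allowance $d_j>0$. The thresholds satisfy $0=k_0\le k_1\le\dots\le k_J$ and $k_J\ge1$. A plan runs for one cycle as follows.

1. While the number of waiting large jobs lies in $[k_{j-1},k_j)$, every free server starts a small job with a label drawn independently from $P(\cdot\mid A_j)$.
2. After the $k_J$th large arrival, no small job starts.
3. Once the remaining small jobs have left, large jobs are served until none remain.

Let $U_k$ be the time of the $k$th large arrival in the cycle. The *cancelling version* of the plan cancels all small jobs still running at the deadline $\sigma=\max_j(U_{k_j}+d_j)$.

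A *backfilled convoy policy* chooses a plan independently at the start of each cycle. It may also choose the $(1,0)$-convoy of [1], which idles until a large job arrives and then serves large jobs exhaustively. The $(k,n)$-convoy of [1] is a one-stage plan without cancellation.

## 4. Main Results

Our main theorem characterizes the achievable response-time distributions.

**Theorem 4.1.** *In the model of Section 3, suppose that every $Z_r$ is thin-tailed.*

*(a) Every sequence of feasible policies with $n\to\infty$ has a subsequence along which, for some $g\in\mathcal G$,*

$$\liminf\mathbb P(T>tz_n)\ge g(t)\quad\text{for all }t>0.$$

*(b) For every $g\in\mathcal G$ there are backfilled convoy policies, feasible for all large $n$, with*

$$\limsup\mathbb P(T>tz_n)\le g(t)\quad\text{for all }t>0,
\qquad
\limsup\frac{\mathbb E[T]}{z_n}\le\int_0^\infty g(t)\,dt.$$

This gives the Pareto frontier for the mean and for every deadline.

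**Corollary 4.2.** *Under the same assumptions, with infima taken over feasible policies $\pi$,*

$$\lim_{n\to\infty}\inf_\pi\frac{\mathbb E[T]}{z_n}=\Phi:=\inf_{g\in\mathcal G}\int_0^\infty g(t)\,dt,$$

*and, for every $t>0$,*

$$\lim_{n\to\infty}\inf_\pi\mathbb P(T>tz_n)=\Psi(t):=1-t\inf_{0<s\le t}\frac{1-f(s)}{s}.$$

The next theorem shows that the tail condition cannot be weakened, even for a single label.

**Theorem 4.3.** *Let $c_n=0$, and let there be one label, with $Y=1$ and arbitrary unbounded noise $Z$ of mean $1$. Then $Z$ is thin-tailed if and only if, for every $u\in(0,1)$, there are policies, feasible for all large $n$, with $\mathbb E[T]=O(z_n)$ and $\mathbb P(T>tz_n)\to0$ for every $t>1/(1-u)$.*

The proofs are in Sections 6.4 and 6.5.

### 4.1. Proof Overview

*Vacations and windows.* A window is a maximal interval during which small jobs continuously prevent large-job service. The fraction of vacation time with more than $t$ remaining in the current window is a mixture of functions $(L-t)^+$, so it is convex under every policy. Section 6.1 shows that it bounds the response-time tail from below, up to a vanishing error.

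*Blocking.* A policy that starts many jobs of horizon $h$ soon starts one that lasts nearly $hz_n$. It cannot recognize that job in advance, and it cannot afford to cancel all such jobs. Almost all work of horizon $h$ is therefore done with nearly $hz_n$ or more remaining in the window. Section 6.2 proves this, which places the convex function above $f$.

*Building convoys.* Conversely, we approximate $g$ by a sum $\sum_i\nu_i(L_i-t)^+$. We read $L_i$ as a convoy length and $\nu_i$ as its frequency. The inequality $g\ge f$ then says that every job can be placed at least its horizon before a clearing. Section 6.3 shows that such plans finish nearly on time.

## 5. Shape of the Frontier

This section evaluates $\Phi$ and draws out its consequences. The proofs are in Appendix B.

### 5.1. General workloads

Define

$$I=\int_0^\infty f(t)\,dt=\frac{u\,\mathbb E[YH]}{\mathbb E[Y]},
\qquad
D=\sup\Big\{\frac{s}{1-f(s)}:s>0,\ f(s)>\tfrac12\Big\},$$

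with $D=0$ if the set is empty.

**Proposition 5.1.** *We have $\max\{I,D/2\}\le\Phi\le2I+D/2$. In particular, $0<\Phi<\infty$.*

If $D\to\infty$ as $u\uparrow1$, then $\Phi\sim D/2$. In that case the cost of high utilization is set by the supply of jobs with short horizons.

For example, take $m=1$. If $Y\equiv1$, then $\Phi\sim1/(2(1-u))$. If $Y$ is exponential with mean $1$, then $1-f(s)=1-u+u\,(1-(1+s)e^{-s})$. Since $1-(1+s)e^{-s}\sim s^2/2$ near zero, we get

$$\Phi\sim\frac{1}{\sqrt{8(1-u)}}.$$

Backfilling thus changes the exponent of the trade-off. Here $n\to\infty$ is taken before $u\uparrow1$.

### 5.2. One small-job distribution

Let $\varphi(u)=2u$ for $u\le1/2$, and $\varphi(u)=1/(2(1-u))$ for $u\ge1/2$.

**Corollary 5.2.** *Suppose there is one label, with $Y=y$ and thin-tailed noise, and $c_n=0$. The optimal mean response time is $(1+o(1))\,y\varphi(u)z_n$. It is attained to first order by mixing the $(1,0)$-convoy with a single $(k,n)$-convoy, where*

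$$k\sim\lambda yz_n\max\{1,\,u/(1-u)\}.$$

### 5.3. Finitely many horizons

Say that $g$ *uses $J$ convoy lengths* if it is a nonnegative combination of $J$ functions $(L-t)^+$.

**Proposition 5.3.** *Suppose the positive values of $H$ are $h_1<\dots<h_J$.*

*(a) The infimum defining $\Phi$ can be restricted to functions using at most $J$ convoy lengths. It equals the value of the convex program*

$$\max_{a_1,\dots,a_J,\,b\,\ge\,0}\ \sum_{j=1}^J a_jf(h_j)-b
\quad\text{subject to}\quad
\Big[\Big(\sum_{j\le k}a_j-b\Big)^{+}\Big]^2\le2\sum_{j\le k}a_jh_j\quad(1\le k\le J).$$

*(b) For every $J\ge2$ and $C<\infty$, there are such a workload and a utilization for which every $g\in\mathcal G$ using fewer than $J$ convoy lengths has $\int g\ge C\Phi$.*

### 5.4. The value of predictions

A scheduler without predictions draws jobs from $P$ and does not see their labels. In our model, it faces a single label with the mixed size distribution.

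**Corollary 5.4.** *Let $c_n=0$, let the noise be exponential, and let $\mathbb P(Y>y)=y^{-\alpha}$ for $y\ge1$, where $\alpha>2$. At every fixed $u\in(0,1)$, the optimal mean response time is $\Theta(\log n)$ with predictions and $\Omega(n^{1/(\alpha-1)})$ without them.*

## 6. Proofs

The first three subsections follow the three steps of the overview. Lemmas 6.1–6.3 do not assume thin tails.

### 6.1. Vacations and windows

Let $Q$ be the number of large jobs present at a typical vacation time. Let $N_0$ and $T_0$ be the stationary number in system and response time of the $M/G/1$ queue containing only the large jobs. Neither $N_0$ nor $T_0$ depends on $n$.

**Lemma 6.1.** *Every policy satisfies $\mathbb E[T]=\mathbb E[T_0]+\mathbb E[Q]/\lambda$. If $z_n\to\infty$ and $0<s<t$, then, uniformly over policies,*

$$\mathbb P(Q>\lambda tz_n)\le\mathbb P(T>sz_n)+o(1),\qquad
\mathbb P(T>tz_n)\le\mathbb P(Q>\lambda sz_n)+o(1).$$

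*Proof.* We first check the decomposition of [13] for our policy class. Let $N$ be the time-stationary number of large jobs. By PASTA and level crossing, a departing job leaves behind a number with the same law.

Fix $\zeta\in(0,1)$ and put $a=\mathbb E[e^{-\lambda(1-\zeta)S}]$. Let $b$ be the generating function, evaluated at $\zeta$, of the number present when a large job starts service. That job's size and the arrivals during its service are independent of the past. Counting at departures, and then over time, gives

$$\mathbb E[\zeta^N]=\frac{ab}{\zeta},\qquad
\mathbb E[\zeta^N]=(1-\lambda)\mathbb E[\zeta^Q]+b\,\frac{1-a}{1-\zeta}.$$

Eliminating $b$ yields

$$\mathbb E[\zeta^N]=\mathbb E[\zeta^Q]\,\frac{(1-\lambda)(1-\zeta)a}{a-\zeta}=\mathbb E[\zeta^Q]\,\mathbb E[\zeta^{N_0}],$$

by the Pollaczek–Khinchine formula. Thus $N$ is distributed as an independent sum $Q+N_0$. Little's law gives the mean.

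A departing job leaves behind exactly the jobs that arrived during its response time. Fix $v>0$. For all but a vanishing fraction of jobs, the number of arrivals in the $vz_n$ time units after their own arrival is $(\lambda v+o(1))z_n$. This is a property of the Poisson process alone. Apply it with $v=s$ for the first inequality. Apply it with $v=t$, together with $N_0/z_n\to0$ in probability, for the second. ∎

A *window* is a connected component of the union of the open service intervals of the small jobs. For a policy $\pi$, define

$$g^\pi(t)=\frac{\mathbb E\big[\sum_{\text{windows in a cycle}}(\text{length}-t)^+\big]}{\mathbb E[\text{vacation time in a cycle}]}.$$

This function is convex and nonincreasing, with values in $[0,1]$. The long-run fraction of all time spent in a window with more than $t$ remaining is $(1-\lambda)g^\pi(t)$. The same holds with "elapsed" in place of "remaining".

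**Lemma 6.2.** *If $z_n\to\infty$ and $0<s<t$, then $g^\pi(tz_n)\le\mathbb P(T>sz_n)+o(1)$, uniformly over policies. Moreover, $\int_0^\infty g^\pi\le2\mathbb E[T]+C$, where $C$ depends only on $\lambda$.*

*Proof.* If a window has lasted longer than $v$, every large job that arrived in the last $v$ time units is still waiting. Hence, for all $v,q>0$,

$$g^\pi(v)\le\mathbb P(Q>q)+\frac{\mathbb P(\mathrm{Poisson}(\lambda v)\le q)}{1-\lambda}.$$

For the first claim, take $v=tz_n$ and $q=\lambda(s+t)z_n/2$, and apply Lemma 6.1. For the second, take $q=\lambda v/2$ and integrate over $v$. ∎

### 6.2. Blocking

The next lemma holds for every $n$ and all size distributions.

**Lemma 6.3.** *Let $\pi$ be feasible, and let $t\ge0$, $w,p,M>0$ and $\eta\in[0,1]$. Suppose that every label in a set $B$ satisfies*

$$Y\le M,\qquad \mathbb P(\text{size}>t+2w\mid\text{label})\ge p,\qquad \mathbb E[\min(\text{size},w)\mid\text{label}]\ge(1-\eta)Y.$$

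*Then*

$$g^\pi(t)\ge(1-\eta)x(B)-\frac{1}{n(1-\lambda)}\left[c_nw+\frac{4M}{p}\Big(\frac3w+2c_n\Big)\right].\tag{2}$$

*If $c_n=0$, then also*

$$g^\pi(t)\ge\frac{(1-\eta)x(B)}{3}\,\min\Big\{1,\frac{nwp}{M}\Big\}.\tag{3}$$

*Proof.* Consider only jobs with labels in $B$. Give each started job the *weight* $V=\min(\text{size},w)$, and call it *long* if its size exceeds $t+2w$. By (1), the long-run expected weight started per unit time is at least

$$(1-\eta)\,n(1-\lambda)\,x(B).\tag{4}$$

Divide time into cells $[iw,(i+1)w)$. List the jobs started in a cell in order of starting, treating simultaneous starts one at a time. The cell's *blocker* is its first long job that is never cancelled. Jobs up to and including the blocker are *early*, and the rest are *late*. If there is no blocker, all the cell's jobs are early.

*Late jobs.* A late job starts no earlier than the blocker, and less than $w$ after it. During the late job's first $w$ time units, the blocker therefore has more than $t$ remaining. So the weight of an uncancelled late job is server time spent with more than $t$ remaining in the window. Such jobs contribute at most $n(1-\lambda)g^\pi(t)$ per unit time. Cancelled late jobs contribute at most $c_nw$.

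*Early jobs.* The blocker depends on future cancellations, so its position need not be a stopping time. We instead bound all prefixes of the list at once.

Let $V_k$ be the weight of the $k$th job, and let $\xi_k$ indicate that it is long. Put $a=p/(4M)$. Markov's inequality gives $p\le M/w$, so $aV_k\le1/4$. Considering $\xi_k=0$ and $\xi_k=1$ separately gives

$$e^{aV_k-2\xi_k}\le1+2aV_k-\xi_k/2.$$

Condition on the job's label, the history before it starts, and the sizes of all previously started jobs. The right side then has mean at most $1+2aM-p/2=1$. Hence $\exp\big(\sum_{k\le K}(aV_k-2\xi_k)\big)$, held constant once the list ends, is a nonnegative supermartingale in $K$.

By the maximal inequality, the supremum of its exponent exceeds $v$ with probability at most $e^{-v}$. That supremum therefore has mean at most $1$.

If $\chi$ jobs from the cell are cancelled, at most $1+\chi$ early jobs are long. The expected early weight is thus at most $(3+2\mathbb E[\chi])/a$. Per unit time, this is at most $(4M/p)(3/w+2c_n)$. Comparing the three contributions with (4) proves (2).

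Now let $c_n=0$, and let $\beta_i$ be the probability that cell $i$ has a blocker. Whether a job is early is now determined before its size is drawn. The expected number of early jobs is therefore at most $\beta_i/p$, and their expected weight is at most $M\beta_i/p$.

Late jobs exist only if there is a blocker. Their total weight is at most $2nw$, since it is server time within two cells. A blocker also keeps more than $t$ remaining in the window throughout the next cell, so the long-run average of $\beta_i$ is at most $(1-\lambda)g^\pi(t)$. Comparing with (4),

$$(1-\eta)\,nw\,x(B)\le g^\pi(t)\,(M/p+2nw),$$

which implies (3). ∎

### 6.3. Building convoys

In this subsection and the next, all noise is thin-tailed. Put $e_n=1+c_nz_n$. The following estimates are proved in Appendix A.

**Lemma 6.4.** *We have $z_n\to\infty$ and $e_n=o(n)$. If $0<t<\kappa_r$, then*

$$nz_n\,\mathbb P(Z_r>tz_n)/e_n\to\infty.\tag{5}$$

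*If $t>\kappa_r$, then*

$$n\,\mathbb E[Z_r;Z_r>tz_n]=o(e_n),\qquad
n\,\mathbb E\big[((Z_r-tz_n)^+)^2\big]=o(e_nz_n).\tag{6}$$

We describe plans on the scale $z_n$. A *design* of length $L$ and margin $\gamma>0$ consists of label sets $A_j$ of positive probability, stage lengths $l_j>0$ and numbers $h_j>0$ such that, for every $j$,

$$(\kappa_R+\gamma)Y\le h_j\ \text{ on }A_j,\qquad l_1+\dots+l_j+h_j\le L.\tag{7}$$

Its plan has thresholds $k_j=\lceil\lambda z_n(l_1+\dots+l_j)\rceil$ and allowances $d_j=h_jz_n$. We use the cancelling version exactly when $c_nz_n\ge1$.

Write $m_j=\mathbb E[Y\mid A_j]$. Let $\tau$ be the time at which large-job service begins, and let $Q(v)$ count large arrivals up to time $v$.

**Lemma 6.5.** *Fix $\gamma$, $J$ and $L_0>0$. There is a sequence $\epsilon_n\to0$ such that, for all large $n$, every design with margin $\gamma$, at most $J$ stages and length $L\ge L_0$ has the following properties.*

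*(i) For $B\subseteq A_j$, the expected number of completed stage-$j$ jobs with labels in $B$ is at least $nz_n(l_j-\epsilon_nL)P(B\mid A_j)/m_j$.*

*(ii) $\tau\le z_n(L+\Delta)$, where $\Delta\ge0$ and $\|\Delta\|_2\le\epsilon_nL$.*

*(iii) The expected number of cancellations is at most $\epsilon_nc_nz_nL/\min_jh_j$.*

*(iv) $\mathbb E\int_0^\tau Q(v)\,dv\le(1+\epsilon_n)\lambda z_n^2L^2/2$.*

*For a fixed design and fixed $t>0$, the expected vacation time with $Q(v)>\lambda tz_n$ is at most $z_n((L-t)^++o(1))$.*

*Proof.* The error terms in the proofs of (i)–(iv) are uniform over the stated designs.

We use Lorden's inequality [16]: for partial sums of i.i.d. positive variables $X$, the mean overshoot at first passage over any level is at most $\mathbb E[X^2]/\mathbb E[X]$. By (7), $Y\le L/\gamma$ in every stage. For stage-$j$ sizes, Lorden's bound is thus at most $b=(L/\gamma)\max_r\mathbb E[Z_r^2]$, which is finite by (6).

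Condition on the large arrivals and consider one server. The total size it starts in stage $j$ exceeds the stage duration by at most that stage's overshoot. It falls short by at most the sum of the earlier stages' overshoots. Let $N_j$ count stage-$j$ starts on all servers. Wald's identity gives

$$\big|m_j\mathbb E[N_j]/n-z_nl_j\big|\le1/\lambda+Jb=o(z_n)L.\tag{8}$$

In particular, $m_j\mathbb E[N_j]\le2nz_nL$ for large $n$.

A job whose size is within its allowance finishes by the deadline $\sigma$. By (7), exceeding the allowance requires $Z_R>(\kappa_R+\gamma)z_n$. This has probability $o(1)$, uniformly over labels. Wald's identity and (8) now prove (i).

For (ii), the second condition in (7) gives

$$\sigma\le z_nL+1/\lambda+\max_{k\le\lceil\lambda z_nL\rceil}|U_k-k/\lambda|.$$

By Doob's inequality, the maximum has second moment at most $4(\lambda z_nL+1)/\lambda^2=o(z_n^2)L^2$. In the cancelling version $\tau\le\sigma$, so (ii) follows.

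Otherwise $e_n\le2$ and $\tau\le\sigma+W$, where $W$ is the largest amount by which a job exceeds its allowance. Each job's excess is at most $Y(Z_R-(\kappa_R+\gamma)z_n)^+$. Bounding $W^2$ by the sum of the squared excesses and using (6),

$$\mathbb E[W^2]\le\sum_j\mathbb E[N_j]\,\frac{m_jL}{\gamma}\,\max_r\mathbb E\big[((Z_r-(\kappa_r+\gamma)z_n)^+)^2\big]=o(z_n^2)L^2.$$

This proves (ii).

For (iii), we may assume $c_nz_n\ge1$, so that $e_n\le2c_nz_n$. Only jobs exceeding their allowances can be cancelled. By Markov's inequality and (6), their expected number is at most

$$\sum_j\frac{m_j\mathbb E[N_j]}{h_jz_n}\,\max_r\mathbb E[Z_r;Z_r>(\kappa_r+\gamma)z_n]=\frac{o(e_n)L}{\min_jh_j}.$$

For (iv), stop the Poisson martingales at $\min(\tau,v)$ and let $v\to\infty$. This gives

$$\mathbb E\int_0^\tau Q(v)\,dv=\frac{\mathbb E[Q(\tau)(Q(\tau)-1)]}{2\lambda},\qquad
\|Q(\tau)-\lambda\tau\|_2^2\le\lambda\mathbb E[\tau].$$

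Now apply (ii), enlarging $\epsilon_n$ if necessary.

Finally, the vacation time with $Q(v)>\lambda tz_n$ equals $(\tau-U_{\lfloor\lambda tz_n\rfloor+1})^+$. The last claim follows from (ii), since $U_{\lfloor\lambda tz_n\rfloor+1}/z_n\to t$ in $L^1$. ∎

**Lemma 6.6.** *Suppose countably many plans have vacation lengths $\tau_i$, and $r_i\ge0$ satisfy $\sum_ir_i\mathbb E[\tau_i]\le1$. Then some backfilled convoy policy runs plan $i$ at rate $r_i$ per unit of vacation time. No large job waits during its remaining vacation time.*

*Proof.* Since $\mathbb E[\tau_i]\ge1/\lambda$, the rates are summable. Give the $(1,0)$-convoy the rate $\lambda(1-\sum_ir_i\mathbb E[\tau_i])$, and choose plans with probabilities proportional to their rates. The mean vacation time per cycle is the reciprocal of the total rate. The mean cycle length is this value divided by $1-\lambda$, so it is finite. The renewal-reward theorem gives the claim. ∎

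Suppose a design runs at rate $\nu/z_n$ per unit of vacation time. By Lemma 6.5(i), its stage $j$ meets at least the fraction

$$\nu\,(l_j-\epsilon_nL)/x(A_j)\tag{9}$$

of requirement (1), simultaneously for all $B\subseteq A_j$.

### 6.4. Proof of Theorem 4.1

*Proof of (a).* Let $\pi_n$ be feasible. The functions $t\mapsto g^{\pi_n}(tz_n)$ are monotone and bounded, so a subsequence converges pointwise by Helly's theorem. The limit $g$ is convex and nonincreasing with values in $[0,1]$. In particular, it is continuous on $(0,\infty)$. Lemma 6.2 and continuity give the stated tail bound.

It remains to show that $g\ge f$. Fix $t>0$ and $0<\delta<t/3$. Apply (2) at the point $(t-3\delta)z_n$, with

$$B=\{H\ge t,\ Y\le1/\delta\},\qquad w=\delta z_n,\qquad M=1/\delta.$$

On $B$ we have $\kappa_R>0$ and $Y\ge t/\kappa_R$. We may therefore take

$$p=\min_{r:\,\kappa_r>0}\mathbb P\big(Z_r>(1-\delta/t)\kappa_rz_n\big),\qquad \eta=\max_rG_r(\delta^2z_n).$$

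Here $\eta\to0$. The subtracted term in (2) is $O(e_n/n+e_n/(nz_np))$, which tends to zero by Lemma 6.4. Thus $g(t-3\delta)\ge x(B)$. Letting $\delta\downarrow0$ gives $g(t)\ge f(t)$. ∎

*Proof of (b).* Fix $\beta>0$ with $(1+1/\beta)^2u<1$, and let $0<\delta<1/4$. Since $\mathbb E[Y^2]<\infty$, we have $\int Y\,dx<\infty$. We can therefore choose $\varepsilon\in(0,\delta)$ and a power of two $K\ge1$ such that

$$(1+1/\beta)^2\big[(\delta+2\varepsilon)u+x\{Y>K\}\big]<\delta,\qquad\int_{Y>K}Y\,dx\le\delta.\tag{10}$$

We construct main designs that serve almost all the work, and auxiliary designs that serve the rest.

**Step 1: discretize $g$.** Define

$$A_j=\{Y\le K,\ (j-1)\delta^2\le H<j\delta^2\},\qquad h_j=(j+1)\delta^2,\qquad\gamma=\delta^2/K.$$

These satisfy the first condition in (7). Increasing $K$ if necessary, assume $P\{Y\le K\}>0$. Let $J$ be the largest index with $P(A_J)>0$, and put $x_{\ge j}=\sum_{i\ge j}x(A_i)$. Set

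$$g_\delta(t)=\max\Big\{g((1-\delta)t),\ 1-\frac{(1-u)t}{2\delta}\Big\}.$$

This function is convex and nonincreasing, with values in $[0,1]$. We claim that $g_\delta(h_j)\ge x_{\ge j}$. If $h_j\le2\delta$, the second entry of the maximum is at least $u$. Otherwise $(j-1)\delta^2\ge(1-\delta)h_j$, so $x_{\ge j}\le f((1-\delta)h_j)\le g_\delta(h_j)$.

For each $j\le J$, take a supporting line of $g_\delta$ at $h_j$ and subtract $\varepsilon't$ from it. Here $\varepsilon'>0$ is chosen so that $\varepsilon'h_j\le\varepsilon x_{\ge j}$ for all $j\le J$. Let $\hat g$ be the maximum of these strictly decreasing lines and zero. Then $\hat g\le g_\delta$ and $\hat g(h_j)\ge(1-\varepsilon)x_{\ge j}$.

Since $\hat g$ is convex, piecewise linear and eventually zero, there are finitely many positive $\nu_i$ and $L_i$ with

$$\hat g(t)=\sum_i\nu_i(L_i-t)^+,\qquad\sum_i\nu_iL_i=\hat g(0)\le1.$$

**Step 2: main designs.** For $j\le J$, let $t_j\ge h_j$ solve $\hat g(t_j)=(1-\varepsilon)x_{\ge j}$, and put $t_{J+1}=\max_iL_i$. The sequence $t_j$ is nondecreasing.

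Design $i$ runs the sets $A_J,\dots,A_1$ in that order. It gives $A_j$ the stage length

$$l_{ij}=(L_i-t_j)^+-(L_i-t_{j+1})^+.$$

We omit stages of length zero and designs with no stages. The cumulative length at the end of the stage for $A_j$ is $L_i-t_j\le L_i-h_j$, so (7) holds with $L=L_i$. Moreover,

$$\sum_i\nu_il_{ij}=\hat g(t_j)-\hat g(t_{j+1})=(1-\varepsilon)x(A_j).$$

Run design $i$ at rate $(1-\delta)\nu_i/z_n$. By (9), for large $n$ these designs meet at least the fraction $1-\delta-2\varepsilon$ of requirement (1) on $\{Y\le K\}$.

**Step 3: auxiliary designs.** Let $E_0=\{Y\le1\}$ and $E_i=\{2^{i-1}<Y\le2^i\}$ for $i\ge1$. Put $q_i=\delta+2\varepsilon$ if $2^i\le K$, and $q_i=1$ otherwise.

For each $E_i$ of positive probability, use a one-stage design with margin $1$ and

$$h_i'=2^{i+1},\qquad l_i'=\beta h_i',\qquad L_i'=(\beta+1)h_i'.$$

Run it at rate $\nu_i'/z_n$, where $\nu_i'=(1+1/\beta)q_i\,x(E_i)/l_i'$. Lemma 6.5 applies uniformly in $i$. By (9), for all large $n$ these designs meet at least the fraction $q_i$ of the requirement on every $E_i$.

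By (10) and the bound $h_i'\le2+4Y$ on $E_i$,

$$\sum_i\nu_i'L_i'<\delta,\qquad\sum_i\nu_i'(L_i')^2\le C\delta,\tag{11}$$

where $C$ depends only on $\beta$, $u$ and $P$.

**Step 4: combine the designs.** We have $(1-\delta)\sum_i\nu_iL_i+\sum_i\nu_i'L_i'<1$. By Lemma 6.5(ii), Lemma 6.6 therefore applies for large $n$.

The resulting policy satisfies (1), by Steps 2 and 3. All the numbers $h_j$ and $h_i'$ are at least $2\delta^2$, so Lemma 6.5(iii) bounds its cancellation rate by $o(1)\,c_n$. The policy is thus feasible for large $n$.

The remaining parts of Lemma 6.5, together with (11) and $\sum_i\nu_iL_i^2/2=\int\hat g$, give

$$\limsup\mathbb P(Q>\lambda tz_n)\le g_\delta(t)+\delta,\qquad
\limsup\frac{\mathbb E[Q]}{\lambda z_n}\le\int_0^\infty g_\delta+C\delta.$$

As $\delta\downarrow0$, we have $g_\delta(t)\to g(t)$ for every $t>0$. Also $\int g_\delta\le(1-\delta)^{-1}\int g+\delta/(1-u)$. Let $\delta=\delta_n$ decrease slowly enough to preserve feasibility, the bound on the mean and the bounds at all rational $t>0$. Lemma 6.1 and the continuity of $g$ complete the proof. ∎

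*Proof of Corollary 4.2.* The formula for the mean follows from Theorem 4.1, using Fatou's lemma for the lower bound. The theorem also shows that the optimal tail probability tends to $\inf_{g\in\mathcal G}g(t)$.

For $g\in\mathcal G$ and $0<s\le t$, convexity gives

$$f(s)\le g(s)\le1-\frac st+\frac st\,g(t).$$

Hence $g(t)\ge\Psi(t)$. Conversely, put $a=\inf_{0<s\le t}(1-f(s))/s$ and $g(v)=\max\{1-av,\Psi(t)\}$. Then $g\ge f$ on $(0,t]$ by the choice of $a$, and on $(t,\infty)$ because $\Psi(t)\ge f(t)$. Thus $g\in\mathcal G$ and $g(t)=\Psi(t)$. ∎

### 6.5. Proof of Theorem 4.3

If $Z$ is thin-tailed, apply Theorem 4.1(b) to $g(t)=(1-(1-u)t)^+$.

For the converse, write $G(t)=\mathbb E[(Z-t)^+]$, so that $nG(z_n)=1$ and $z_n\uparrow\infty$. Fix $\theta>1$, and choose $u,\delta>0$ with $1/(1-u)<\theta-2\delta$. By Lemma 6.2, the assumed policies satisfy $g^{\pi_n}((\theta-2\delta)z_n)\to0$. Applying (3) with $w=\delta z_n$ and $\eta=G(\delta z_n)\to0$ yields

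$$nz_n\,\mathbb P(Z>\theta z_n)\to0.\tag{12}$$

We next control the far tail. Take the assumed policies for $u=1/2$, and write $g_n=g^{\pi_n}$. Lemma 6.2 gives $\int g_n\le Cz_n$ for some constant $C$, and hence $g_n(t)\le Cz_n/t$. For $t\ge z_n$, inequality (3) with $w=t$ and $\eta=1/2$ gives

$$g_n(t)\ge\tfrac1{12}\min\{1,\ nt\,\mathbb P(Z>3t)\}.$$

Let $K>\max\{1,12C\}$. For $t\ge Kz_n$ we have $g_n(t)<1/12$, so the minimum equals its second entry. Therefore

$$nG(3Kz_n)=3n\int_{Kz_n}^\infty\mathbb P(Z>3t)\,dt\le\frac{36}{Kz_n}\int_0^\infty g_n\le\frac{36C}{K}.$$

It follows that

$$nG(\theta z_n)\le3Knz_n\,\mathbb P(Z>\theta z_n)+36C/K.$$

Using (12) and then letting $K\to\infty$ gives $nG(\theta z_n)\to0$. Finally, for $t\in[z_n,z_{n+1}]$ we have $G(\theta t)/G(t)\le(n+1)G(\theta z_n)\to0$. ∎

## 7. Conclusion

For thin-tailed prediction noise, we determined the first-order many-server achievable region of the half-batch model with heterogeneous small jobs and $o(n)$ cancellations per unit time. The workload enters through a profile $f$, and the achievable latency tails are described by its convex majorants. Each majorant also specifies a policy: its curvature gives the frequencies of the convoy lengths, and its height gives the room available for each horizon.

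Our characterization is asymptotic. For exponential noise $z_n$ is only logarithmic in $n$, so lower-order terms may matter on real machines. We have not determined the frontier for power-law noise, where Theorem 4.3 shows that a different answer is needed. Our results also do not cover bounded noise or large jobs that need only part of the machine.

## Appendix A. Tail estimates

*Proof of Lemma 6.4.* For every fixed $K$, we have $nG_r(K)>1+c_nK$ for large $n$. Hence $z_{r,n}\to\infty$. Also $e_n\le n\max_rG_r(z_n)=o(n)$.

Suppose $0<t<\kappa_r$. For some $\theta>1$ and all large $n$, we have $z_{r,n}\ge\theta tz_n$. Thus $G_r(tz_n)/G_r(z_{r,n})\to\infty$. Moreover,

$$z_n\mathbb P(Z_r>tz_n)\ge G_r(tz_n)-G_r(z_{r,n}),\qquad
nG_r(z_{r,n})=1+c_nz_{r,n}\ge e_n\frac{z_{r,n}}{z_n}.$$

These facts prove (5).

Suppose $t>\kappa_r$, and fix $s\in(\kappa_r,t)$. For some $\theta>1$ and all large $n$, we have $sz_n\ge\theta z_{r,n}$. Hence $nG_r(sz_n)=o(nG_r(z_{r,n}))=o(e_n)$. The first estimate in (6) follows from

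$$\mathbb E[Z_r;Z_r>tz_n]\le\frac{t}{t-s}\,G_r(sz_n).$$

For large $v$, thin tails give $G_r(2v)\le G_r(v)/4$. Summing over dyadic intervals,

$$\mathbb E\big[((Z_r-v)^+)^2\big]=2\int_v^\infty G_r\le4vG_r(v).$$

Taking $v=tz_n$ proves the second estimate. ∎

## Appendix B. Convex majorants

We first show that, for every $s>0$ with $f(s)>0$,

$$\Phi\ge s\,\varphi(f(s)).\tag{13}$$

Let $g\in\mathcal G$ be integrable, and put $v=g(s)\ge f(s)$. A supporting line at $s$ has intercept $a\in(v,1]$. The area under its positive part is $sa^2/(2(a-v))$. This is minimized at $a=\min\{1,2v\}$, where it equals $s\varphi(v)$. Since $\varphi$ is increasing, (13) follows.

*Proof of Proposition 5.1.* The lower bounds follow from $g\ge f$ and (13). We have $I>0$ because some $\kappa_r$ equals $1$.

For the upper bound, let $\omega$ be the measure on $(0,\infty)$ with $\omega[t,\infty)=\min\{f(t),1/2\}$. Define

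$$g_0(t)=\int2\Big(1-\frac{t}{2h}\Big)^+\omega(dh).$$

This function is convex and nonincreasing. It satisfies $g_0(0)\le1$, $g_0\ge\min\{f,1/2\}$ and $\int g_0=2\int h\,\omega(dh)\le2I$.

If $D=0$, then $g_0\in\mathcal G$. Otherwise $\max\{g_0(t),1-t/D\}$ belongs to $\mathcal G$ and has area at most $2I+D/2$. Finally, $I<\infty$ because $\mathbb E[Y^2]<\infty$, and $D<\infty$ because $f\le u$ and $f(t)\to0$. ∎

*Proof of Corollary 5.2.* Corollary 4.2 and (13) with $s=y$ give the lower bound.

For the upper bound, put $l_*=y\max\{1,u/(1-u)\}$ and take $l>l_*$. Use the one-stage design with stage length $l$, margin $\gamma$, $h=(1+\gamma)y$ and $L=l+h$. Its plan is a $(k,n)$-convoy with $k=\lceil\lambda z_nl\rceil$.

Run it at rate $\nu/z_n$, where $\nu=(1+\gamma)u/l$. Since $u(l+y)/l<1$, we have $\nu L<1$ for small $\gamma$. By Lemmas 6.1, 6.5 and 6.6, the policy is feasible for large $n$ and $\limsup\mathbb E[T]/z_n\le\nu L^2/2$. Letting $\gamma\downarrow0$ and $l\downarrow l_*$ slowly, this bound tends to $u(l_*+y)^2/(2l_*)=y\varphi(u)$. ∎

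*Proof of Proposition 5.3.* (a) Given an integrable $g\in\mathcal G$, take the maximum of zero and one supporting line at each $h_j$. This function lies below $g$, belongs to $\mathcal G$ and uses at most $J$ convoy lengths.

Consequently, $\Phi$ is the infimum of $\int(L^2/2)\,\nu(dL)$ over finitely supported measures $\nu\ge0$ satisfying

$$\int L\,\nu(dL)\le1,\qquad\int(L-h_j)^+\nu(dL)\ge f(h_j)\quad(1\le j\le J).$$

A mass $(1+u)/(2L)$ at a large point $L$ satisfies all these constraints strictly. Lagrange duality under Slater's condition then shows that $\Phi$ is the maximum of $\sum_ja_jf(h_j)-b$ over $a_j,b\ge0$ such that

$$L^2/2+bL\ge\sum_ja_j(L-h_j)^+\quad\text{for all }L\ge0.$$

The right side equals $\max_{0\le k\le J}\sum_{j\le k}a_j(L-h_j)$. Minimizing the resulting quadratic in $L$ for each $k$ gives the stated constraints.

(b) Take $m=1$ and $\theta\ge2$. Choose $P$ and $u$ so that $x\{Y=\theta^j\}=\theta^{-j}/4$ for $0\le j<J$. Then $u<1/2$, and Proposition 5.1 gives $\Phi\le J/2$.

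Suppose $g(t)=\sum_i\nu_i(L_i-t)^+$ belongs to $\mathcal G$ and has fewer than $J$ terms. Some interval $(\theta^j,\theta^{j+1}]$ with $0\le j<J$ contains no $L_i$. Therefore

$$\int_0^\infty g=\sum_i\frac{\nu_iL_i^2}{2}\ge\frac{\theta^{j+1}}2\sum_{L_i>\theta^j}\nu_iL_i\ge\frac{\theta^{j+1}}2\,g(\theta^j)\ge\frac\theta8.$$

The ratio to $\Phi$ is at least $\theta/(4J)$, which can be made arbitrarily large. ∎

*Proof of Corollary 5.4.* With predictions, $z_n=\ln n$. Corollary 4.2 and Proposition 5.1 give the claim.

Without predictions, the single size distribution has mean $M=\mathbb E[Y]$ and satisfies $\mathbb P(YZ>v)\ge e^{-1}v^{-\alpha}$ for $v\ge1$. Apply (3) with $t=w=n^{1/(\alpha-1)}$. We may take $\eta\to0$, and $nwp\ge e^{-1}3^{-\alpha}$. Thus $g^\pi(n^{1/(\alpha-1)})$ is bounded below by a positive constant for every feasible policy and all large $n$. Since $g^\pi$ is nonincreasing, Lemma 6.2 gives $\mathbb E[T]=\Omega(n^{1/(\alpha-1)})$. ∎
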